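\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\LTL}{\textsf{LTL}}
\newcommand{\pLTL}{\textsf{pLTL}}
\newcommand{\tX}{\mathsf{X}}
\newcommand{\tY}{\mathsf{Y}}
\newcommand{\tWY}{\tilde{\mathsf{Y}}}
\newcommand{\tF}{\mathsf{F}}
\newcommand{\tO}{\mathsf{O}}
\newcommand{\tN}{\mathsf{N}}
\newcommand{\tU}{\mathbin{\mathsf{U}}}
\newcommand{\tW}{\mathbin{\mathsf{W}}}
\newcommand{\tM}{\mathbin{\mathsf{M}}}
\newcommand{\tR}{\mathbin{\mathsf{R}}}
\newcommand{\tS}{\mathbin{\mathsf{S}}}
\newcommand{\tWS}{\mathbin{\tilde{\mathsf{S}}}}
\newcommand{\tB}{\mathbin{\mathsf{B}}}
\newcommand{\tWB}{\mathbin{\tilde{\mathsf{B}}}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\out}{\mathsf{out}}
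\newcommand{\Sch}{\mathcal{S}}
\newcommand{\inp}[3]{\langle #1\,#2\,#3\rangle}

\title{Optimal Translations From LTL with Past\\ to Bounded Past--Future Alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of limiting the alternation between past and future operators in linear temporal logic with past. The input is a syntax tree of length $n$ without bi-implications, and the output is measured by its number of distinct subformulae. For every $k$, there is an equivalent formula of size $2^{O(n^{1/k})}n^{O(1)}$ in which each branch has at most $k$ alternating groups of past and future operators. The exponent $n^{1/k}$ is optimal when the number of propositions is unbounded. In particular, removing all future operators from beneath past operators, up to initial equivalence, costs $2^{\Theta(\sqrt n)}$, and $(1+o(1))\log n/\log\log n$ groups are necessary and sufficient for a polynomial translation. The upper bounds rest on a separation theorem that is exponential only in the number of innermost temporal operators.
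\end{abstract}

\section{Introduction}
Linear temporal logic (\LTL)~\cite{pnueli} is a standard language for specifying reactive systems, and many requirements are easier to state in its extension with past operators (\pLTL). By Gabbay's separation theorem~\cite{gabbay}, every \pLTL{} formula is equivalent to a Boolean combination of pure-past and pure-future formulae, so the past adds no expressive power at the initial position. It does add succinctness: Laroussinie, Markey, and Schnoebelen~\cite{lms,markey} showed that eliminating it can cause an exponential blowup.

Some uses of the past are much easier to handle than others. If no future operator occurs beneath a past operator, the past subformulae can be evaluated directly by deterministic automata; see the discussion in Azzopardi et al.~\cite{alp}. If the two kinds of operators alternate freely, the truth of a past subformula may depend on letters not yet read. The translation of Azzopardi et al.\ to Rabin automata, and those of Lidell and Piterman~\cite{lp} to limit-deterministic B\"uchi and deterministic parity automata, therefore guess these truth values and verify the guesses later. This raises the question of how much succinctness the alternation provides, and whether it could be removed, or kept small, by rewriting the formula first.

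The earlier work known to us concerns complete separation. Hodkinson and Reynolds~\cite{hr} survey the subject. The known bounds for Gabbay's procedure are non-elementary, and Oliveira and Rasga~\cite{or} obtain a doubly exponential bound for a fragment. A detour through automata requires a counter-free deterministic automaton, from which the translation of Boker et al.~\cite{bls} yields a formula of triply exponential length. We are not aware of bounds that take into account how much alternation is allowed to remain.

In this paper we determine the whole trade-off. The \emph{depth} of a formula is the largest number of alternating groups of past and future operators on a branch. Its \emph{length} is the number of nodes of its syntax tree, bi-implication not being a primitive, and its \emph{size} is the number of its distinct subformulae. Let $c_k(n)$ be the worst-case size needed to express a formula of length $n$ in depth $k$. We show that
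\[
  \log c_k(n)=\Theta\big(n^{1/k}+\log n\big),
\]
with constants independent of $k$ (Theorem~\ref{thm:main}). Thus no polynomial preprocessing brings \pLTL{} into the fragment without future operators beneath past operators, but size $2^{O(\sqrt n)}$ suffices. Polynomial size becomes possible at depth about $\log n/\log\log n$, and not earlier. For fixed $k$ and a fixed set of at least two propositions, the exponent is $\Theta((n/\log n)^{1/k})$ instead (Theorem~\ref{thm:fixed}).

The main step is a separation theorem. A formula of length $n$ with $\ell$ innermost temporal operators has a separated equivalent of size $2^{O(\ell)}n^{O(1)}$ (Theorem~\ref{thm:separation}). For $\ell=O(\log n)$ the past can therefore be eliminated at polynomial cost, however deeply it alternates with the future.

Several ideas are borrowed. From~\cite{alp,lp} we take the view that the past acts on a suffix through one bit per past operator. Kuhtz and Finkbeiner~\cite{kf} observed, for the purpose of evaluating a formula on a given word in parallel, that a nest of operators with one unknown argument is a monotone planar circuit. This observation is the starting point of Section~\ref{sec:chains}. The induction on ranks in Lemma~\ref{lem:tracking} is in the tradition of Sch\"utzenberger~\cite{schutz} and Wilke~\cite{wilke}, and cutting a tree into layers is a classical way to reduce depth~\cite{brent}. The lower bound uses the pointer-chasing argument of Nisan and Wigderson~\cite{nw}.

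Section~\ref{sec:prelim} fixes the logic and the measures. Section~\ref{sec:schemes} introduces schemes, which represent the possible behaviors of a formula on a suffix. Section~\ref{sec:separation} shows how to keep schemes small and proves the separation theorem. Section~\ref{sec:alternation} derives the trade-off, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}
Logarithms are binary, and $\bar a=1-a$ for a bit $a$. A \emph{signal} is a map from an interval of integers to $\{0,1\}$. We write $x\subseteq y$ if the signal $x$ is a restriction of $y$.

\subsection{Linear Temporal Logic with Past}
We use the operators of~\cite{lp}. Formulae are built from propositions and $\top,\bot$ by $\neg,\land,\lor$, the future operators $\tX,\tU,\tW,\tM,\tR$, and the past operators $\tY,\tWY,\tS,\tWS,\tB,\tWB$. We abbreviate $\tF\psi\coloneqq\top\tU\psi$ and $\tO\psi\coloneqq\top\tS\psi$. A \emph{past subformula} is one rooted with a past operator, and likewise for the future. A \emph{word} assigns a set of propositions to each position in $\mathbb N$. The \emph{true signal} of a formula on a word lists its truth values.

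It is convenient to phrase the usual semantics in terms of carries. A temporal operator passes a bit, its \emph{carry}, from each position to a neighbor: leftwards for a future operator and rightwards for a past operator. At a position where the first argument has value $a$ and the second, if any, has value $b$, an incoming carry $c$ becomes the outgoing carry
\[
 b\lor(a\land c)\ \text{ for }\tU,\tW,\tS,\tWS;\qquad
 b\land(a\lor c)\ \text{ for }\tM,\tR,\tB,\tWB;\qquad
 a\ \text{ for }\tX,\tY,\tWY.
\]
The value of a binary operator is its outgoing carry, and that of a unary operator is its incoming carry.

Each position acts on the carry as a constant or as the identity. We can therefore \emph{evaluate} an operator on any interval, bounded or not, given its arguments there and an \emph{entering carry} $c$. The carry at any point is set by the nearest upstream position that acts as a constant, and it is $c$ if there is none. The true signal is obtained by evaluating on the whole word with the \emph{default} entering carry, which is $1$ for the weak operators $\tW,\tR,\tWS,\tWB,\tWY$ and $0$ for the others.

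\begin{remark}
\label{rem:carry}
Let $\psi$ be rooted with a past operator. Evaluate this operator on $[t,\infty)$, on its true arguments, with the truth value of $\psi$ at $t$ as entering carry. The result is the true signal of $\psi$ on $[t,\infty)$. For unary operators this is immediate, and for binary ones it holds because constants and the identity are idempotent.
\end{remark}

Two formulae are \emph{equivalent} if they agree at all positions of all words, and \emph{initially equivalent} if they agree at position $0$.

\subsection{Measures of Formulae}
\begin{definition}[Length, size, width, and depth]
The \emph{length} of a formula is the number of nodes of its syntax tree, and its \emph{size} is the number of its distinct subformulae. Its \emph{width} is the number of occurrences of temporal operators in the syntax tree that have no temporal operator beneath them. List the temporal operators along a branch, and divide the list into maximal groups of consecutive past operators and of consecutive future operators. The \emph{depth} is the largest number of groups on a branch.
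\end{definition}
Formulae of depth at most $1$ are \emph{separated}: they are the Boolean combinations of pure-past and pure-future formulae. Every operator has a dual, so negations can be pushed to the propositions. This preserves width and depth and at most doubles the length. In~\cite{lp}, size counts only atomic and temporal subformulae. Our upper and lower bounds on the size of the output hold for that measure as well.

\begin{remark}
\label{rem:initial}
At position $0$, a past subformula that is not beneath a temporal operator can be replaced by a Boolean combination of its arguments~\cite[Remark~1]{lp}. Doing so repeatedly increases the size by at most a constant factor. It turns a formula of depth $1$ into an initially equivalent \LTL{} formula, and a formula of depth $2$ into an initially equivalent one with no future operator beneath a past operator.
\end{remark}

\subsection{Bi-infinite Words and Definable Data}
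The semantics above also applies to words indexed by $\mathbb Z$, where past and future are exact mirror images. Let $g$ be a fresh proposition. Obtain $\varphi^g$ from $\varphi$ by replacing the last argument $\psi$ of each weak past operator by $\psi\lor\neg g$, and that of each other past operator by $\psi\land g$. This preserves width and depth, and increases length and size by a constant factor.

\begin{lemma}
\label{lem:transfer}
If $\varphi^g$ is equivalent over $\mathbb Z$ to a separated formula $\theta$, then $\varphi$ is equivalent over $\mathbb N$ to a separated formula of at most the size of $\theta$.
\end{lemma}
\begin{proof}
Given a word over $\mathbb N$, add $g$ to every letter and put $\varnothing$ at all negative positions. Each past operator of $\varphi^g$ then passes its default from $-1$ to $0$. Hence $\varphi^g$, and so $\theta$, agrees with $\varphi$ on $\mathbb N$. Each past subformula of $\theta$ is pure-past, so the carry it passes from $-1$ to $0$ does not depend on the word. Replace its operator by the version with that default, and replace $g$ by $\top$.
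\end{proof}

In the constructions of Sections~\ref{sec:schemes} and~\ref{sec:separation}, words are indexed by $\mathbb Z$ and are left implicit. We deal with finite \emph{data}, such as numbers and tables, that depend on the word and on a time $t$ and are encoded by bit strings of fixed length. Data are \emph{definable} if each bit is the truth value at $t$ of a pure-future formula. The \emph{cost} of a construction is the number of subformulae it adds to those already built.

If data are definable, so is their value at $t+1$, by prefixing $\tX$. So is the output of a Boolean circuit applied to them, at a cost equal to the size of the circuit. In particular, polynomial-time computations on definable data have polynomial cost. A \emph{future circuit} is a Boolean circuit that reads definable data in addition to its proper inputs. When its inputs are pure-future formulae, or separated formulae, so are its outputs.

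\section{Encoding the Past by Schemes}
\label{sec:schemes}
\subsection{Tracking Assumptions About the Past}
An assumption about the past is a bit string that has to be updated as time advances. Since subformulae do not depend on the formulae that contain them, the updates have a special form. A map $\pi\colon\{0,1\}^m\to\{0,1\}^m$ is \emph{triangular} if, for every $i$, the $i$th bit of $\pi(q)$ depends only on the first $i$ bits of $q$ and is non-decreasing in the $i$th. Pure-future formulae can follow such updates.

\begin{lemma}
\label{lem:tracking}
Let triangular maps $\pi_t$ on $\{0,1\}^m$ and maps $\out_t\colon\{0,1\}^m\to\{0,1,?\}$ be definable. Given $q$ and $t$, let $q_t=q$ and $q_{s+1}=\pi_s(q_s)$ for $s\ge t$. The \emph{result} of $q$ at $t$ is the first value $\out_s(q_s)$ other than $?$, or $?$ if there is none. The results are definable at cost polynomial in $2^m$.
\end{lemma}
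\begin{proof}
Let $V$ consist of the bit strings of length at most $m$, a copy $\hat q$ of each $q\in\{0,1\}^m$, and two sinks, for $0$ and $1$. Order the strings by length and then lexicographically. After them put the copies, lexicographically, and then the sinks.

Define $\delta_t\colon V\to V$ as follows. On strings it is the action of $\pi_t$ on prefixes. It fixes the sinks. It sends $\hat q$ to the copy of $\pi_t(q)$ if $\out_t(q)={?}$, and to the sink $\out_t(q)$ otherwise. For $s\ge t$ put $\delta_{t,s}=\delta_{s-1}\circ\dots\circ\delta_t$ and $I_{t,s}=\delta_{t,s}(V)$. We first show:
\begin{equation}
\label{eq:increasing}
\text{if $\delta_s$ is injective on $I_{t,s}$, then it is increasing on $I_{t,s}$.}
\end{equation}
The set $I_{t,s}$ contains the sinks and all prefixes of its strings, and it contains $q$ whenever it contains $\hat q$. Take two distinct strings of equal length in it, with longest common prefix $u$. Then $u0$ and $u1$ are in $I_{t,s}$ and have distinct images, which by triangularity are $\delta_s(u)0$ and $\delta_s(u)1$, respectively. So the two strings keep their order. By injectivity no copy is sent to a sink, and the copies keep their order as well.

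Call $s\ge t$ an \emph{$r$-drop for $t$} if $|I_{t,s}|=r>|I_{t,s+1}|$. There is at most one for each $r$. If it exists, put $D_r(t)=(\delta_{t,s},\delta_s)$ and $E_r(t)=(I_{t,s},\delta_s)$. Otherwise let both be a special value, encoded by zeros. A copy that enters a sink causes a drop, so the results can be computed from the $D_r(t)$. We define $D_r$ by descending induction on $r$.

From the $D_{r'}(t)$ with $r'>r$ we compute $\gamma_t=\delta_{t,s+1}$ for the last of these drops $s$, and we let $\gamma_t$ be the identity if there is none. The sequence $|I_{t,s}|$ takes the value $r$ if and only if $|\gamma_t(V)|=r$. Call $t$ \emph{known} if
\begin{itemize}
\item $|\gamma_t(V)|\ne r$, or
\item $t$ has an $r$-drop that equals $t$ or is an $r'$-drop for $t+1$ with $r'>r$.
\end{itemize}
Since $\delta_{t,s}=\delta_{t+1,s}\circ\delta_t$, the data already defined tell us whether $t$ is known, and give $E_r(t)$ if it is.

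Suppose that $t$ is not known. If $t$ has an $r$-drop $s$, then $s>t$. As $I_{t,s}\subseteq I_{t+1,s}$, the position $s$ is an $r'$-drop for $t+1$ with $r'\ge r$. Hence $r'=r$, and the two sets are equal. If $t$ has no $r$-drop, then $|I_{t+1,s}|\ge|I_{t,s}|\ge r$ for all $s>t$, so $t+1$ has none either. In both cases $E_r(t)=E_r(t+1)$. Moreover, if $t$ has an $r$-drop $s$, then some time in $[t,s]$ is known. Otherwise $s$ would be an $r$-drop for itself, which makes it known.

Each bit of $E_r$ is therefore given by a formula $(\neg\mathit{known})\tU(\mathit{known}\land\mathit{bit})$. Finally, by~\eqref{eq:increasing}, at an $r$-drop $s$ the map $\delta_{t,s}$ is $\gamma_t$ followed by the unique increasing bijection from $\gamma_t(V)$ onto $I_{t,s}$. This gives $D_r(t)$. Each of the $|V|$ stages has cost polynomial in $|V|$.
\end{proof}

\subsection{Schemes}
A formula has one signal on $[t,\infty)$ for each assumption about the past, and there may be exponentially many. We represent them by a small stock of parts from which they can be assembled.

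\begin{definition}[Schemes]
A \emph{scheme with $m$ bits and $T$ tiles} assigns to every word, time $t$, and \emph{name} $q\in\{0,1\}^m$ a signal on $[t,\infty)$, divided into finitely many consecutive non-empty signals, the \emph{tiles of $q$ at time $t$}. At each time, all names together have at most $T$ distinct tiles. The \emph{blocks} at time $t$ are the intervals of the coarsest common refinement of these divisions.

For each block $A$ at time $t+1$, the scheme also has a triangular map $\pi_{t,A}$ on names, subject to the following condition. Every tile of $q$ at time $t$, restricted to $[t+1,\infty)$, is a concatenation of tiles at time $t+1$, its \emph{pieces}. Each piece is a tile of a name $q'$ such that $\pi_{t,A}(q)=q'$ for all blocks $A$ in its domain.
\end{definition}

There are at most $T$ blocks, and each block at time $t+1$ lies within a block at time $t$. We number blocks from the right, so that the unbounded block has number $1$. Block $r$ at time $t$ then consists of blocks at time $t+1$ with numbers at least $r$, and possibly the position $t$.

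\begin{definition}[Definable schemes and descriptions]
A scheme is \emph{definable} if the following data are:
\begin{itemize}
\item the number of blocks at time $t$;
\item for each name, the grouping of these blocks into its tiles, and its value at position $t$;
\item for each block $A$ at time $t+1$, the block at time $t$ that contains it, and the map $\pi_{t,A}$.
\end{itemize}
A \emph{description} of a signal $x$ on $[t,\infty)$ gives, for each block at time $t$, a name whose tile $\tau$ over that block satisfies $\tau\subseteq x$.
\end{definition}

In a definable scheme, a future circuit computes from a description of $x$ both $x(t)$ and a description at time $t+1$ of the rest of $x$.

For example, a propositional formula has a \emph{trivial scheme} with no bits and one tile, its true signal. The formula $\tY^d p$ has $2^d$ possible signals on $[t,\infty)$, but one bit and $2d+1$ tiles describe them all. The name $b$ has the value $b$ at each of the first $d$ positions, which are tiles of their own, followed by one tile that is a shifted copy of $p$.

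\subsection{Applying an Operator}
\begin{lemma}
\label{lem:operator}
Let two definable schemes have $m_1,m_2$ bits and $T_1,T_2$ tiles, and let $\op$ be $\land$, $\lor$, or a temporal operator. There is a definable scheme with $m=m_1+m_2+1$ bits and $T=2(T_12^{m_2}+T_22^{m_1})$ tiles, and a future circuit with the following property. Given descriptions of signals $x_1,x_2$ in the two schemes and a bit $c$, the circuit outputs a description of the evaluation of $\op$ on $x_1,x_2$ with entering carry $c$. The cost is polynomial in $2^m$ and $T$.
\end{lemma}
Here unary operators ignore $x_2$, and Boolean connectives pass the carry on unchanged and ignore it.
\begin{proof}
The names are the triples $(q_1,q_2,c)$. For each tile of $q_1$ and each tile of $q_2$ whose domains intersect, this name has one tile, the evaluation of $\op$ on the intersection with entering carry $c$. If two such domains intersect, one contains the first position of the other. A position lies in at most $2^{m_j}$ tiles of the $j$th scheme, which gives the bound $T$.

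The domains of the pieces of a new tile are the intersections of the domains of the old pieces. On the blocks of such a piece we update $q_1$ and $q_2$ by the old maps, and replace $c$ by the carry that enters the piece in the evaluation of the tile. This carry is non-decreasing in $c$, so the map is triangular. We have obtained a scheme, and it remains to define it.

\emph{Ordering the blocks.} We compare the first positions of block $i$ of the first scheme and block $j$ of the second, by descending induction on $i+j$. If one of them is leftmost or does not exist, the answer is immediate. Otherwise they begin with blocks $i'\ge i$ and $j'\ge j$ at time $t+1$. If $(i',j')\neq(i,j)$, the answer is already defined. In the remaining case it equals the answer for $(i,j)$ at time $t+1$. This case cannot persist forever, since $t$ eventually reaches one of the two positions. So one $\tU$ per bit defines the answer. This gives the new blocks, their grouping into tiles, and the inclusions between times $t+1$ and $t$.

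\emph{Summarizing the blocks.} For $q=(q_1,q_2)$, the \emph{summary} of an interval is its action on the carry, a constant or the identity, when the arguments are the signals of $q_1$ and $q_2$. We define the summaries of block $r$ by descending induction on $r$, leaving out the unbounded block if $\op$ is a past operator.

Let $h_t(q)$ be the summary of the part of block $r$ at time $t$ that is outside block $r$ at time $t+1$. This part consists of blocks at time $t+1$ with larger numbers, and possibly $t$, so $h_t$ is definable. Say that $t$ \emph{continues} if block $r$ at time $t$ contains block $r$ at time $t+1$. The latter is then the right end of the former.

We apply Lemma~\ref{lem:tracking} to pairs $(q,c)$, updating $q$ by the maps of the two schemes for that block as long as $t$ continues. For a future operator, we keep $c$, and output $h_t(q)(c)$ as soon as $h_t(q)$ is a constant or $t$ does not continue. If this never happens, the parts exhaust the block, and its summary is the identity. For a past operator, we replace $c$ by $h_t(q)(c)$, and output this value at the first $t$ that does not continue. Such a $t$ exists because the block is bounded.

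Composing the summaries at time $t+1$ and the action of position $t$ gives the carries that enter the pieces and the values at $t$. So the scheme is definable. Finally, descriptions of $x_1$ and $x_2$ provide names $q_1,q_2$ for each new block, and hence the domain of a new tile over it. The circuit completes the name by the carry that enters this domain, which it finds by applying the summaries of the upstream blocks to $c$.
\end{proof}

Consequently we can ask any fixed first-order question about described signals. We use Kamp's theorem~\cite{kamp,gpss}: every first-order sentence over $(\mathbb N,<)$ with unary predicates is equivalent to a \pLTL{} formula evaluated at position $0$.

\begin{lemma}
\label{lem:query}
Fix a first-order sentence with $<$ and $j$ unary predicates. For every definable scheme with $m$ bits and $T$ tiles there is a future circuit that, given descriptions of $j$ signals on $[t,\infty)$, decides whether they satisfy the sentence. The cost is polynomial in $2^m$ and $T$. Some of the signals may instead be described at time $t+1$, and are then given the value $0$ at $t$.
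\end{lemma}
\begin{proof}
Take an equivalent formula with negations only on propositions. Complementing all tiles gives a scheme for the negated signals. Apply Lemma~\ref{lem:operator} at each of the boundedly many nodes of the formula, with the default carries, and read off the value at $t$. For the last statement, convert every description into a value at $t$ and a description at $t+1$. For each of the $2^j$ choices of values at $t$, the question is a fixed first-order sentence about $[t+1,\infty)$.
\end{proof}

\section{From \pLTL{} to Separated Formulae}
\label{sec:separation}
\subsection{The Idea Behind the Construction}
Applying Lemma~\ref{lem:operator} at every node of a formula would spend one bit per node. A formula of small width, however, consists mostly of long stretches in which each operator has only one argument that is not propositional. We show that two additional bits suffice for a whole stretch, and that its length contributes only additively to the number of tiles.

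The reason is that every change of value in the output of such a stretch can be traced back to a single change of value in its input. Each input tile therefore determines the output on some interval, whatever surrounds the tile, and is responsible for only boundedly many changes outside that interval. These intervals give us new tiles. Between them, the output is pieced together from the least and the greatest possible output.

\subsection{The Behavior of Chains}
\label{sec:chains}
A \emph{chain} of length $d$ is a sequence $\op_1,\dots,\op_d$ of operations with one argument. Each is a unary temporal operator, or else $\land$, $\lor$, or a binary temporal operator with a fixed propositional formula in one of its two places.

Fix a chain and a time $t$. An \emph{input} is an arbitrary signal $x$ on $[t-d,\infty)$. Its first $d$ bits serve as assumptions about the past. Let $z_0(x)$ be the restriction of $x$ to $[t,\infty)$. Let $z_j(x)$ be the evaluation of $\op_j$ on $z_{j-1}(x)$, with entering carry $x(t-j)$ for a past operator and the default for a future operator.

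We also fix a level $i\le d$ and write $z=z_i$. The map $z$ is monotone. The \emph{core} is the set of positions $s\ge t$ at which $z(x)(s)$ depends on $x$. If $\mathbf b$ is the constant input with value $b$, then $z(\mathbf b)$ equals $b$ on the core.

A sequence of bits \emph{switches from $a$ to $\bar a$ at $u$} if its entry at $u$ is $\bar a$ and the preceding entry is $a$. A second sequence \emph{sharpens} it at $u$ if it is obtained by changing some entries before $u$ to $a$ and some entries from $u$ on to $\bar a$. The second sequence then switches at $u$ too. When we apply these terms to $z(x)$, we always mean its \emph{restriction to the core}.

\begin{lemma}
\label{lem:origin}
Suppose that $z(x)$ switches from $a$ to $\bar a$ at $s$. Then $x$ switches from $a$ to $\bar a$ at some position $u$, an \emph{origin} of $s$, such that $z(y)$ sharpens $z(x)$ at $s$ whenever $y$ sharpens $x$ at $u$.
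\end{lemma}
\begin{proof}
Let \emph{row $j$} be the following sequence of functions of $x$: first $x(t-d),\dots,x(t-j-1)$, and then those $z_j(x)(s)$, $s\ge t$, that are not constant. Row $0$ is $x$, and row $i$ ends with the restriction of $z(x)$ to the core.

We claim that each entry of row $j$ is the disjunction of a non-empty interval of row $j-1$, its \emph{window}, or else that each entry is the conjunction of its window. Moreover, both ends of the window move weakly to the right along row $j$.

To see this, write $v=z_{j-1}(x)$ and let $\alpha$ be the propositional argument. The value of $\alpha\tU v$ or $\alpha\tW v$ at $s$ is the disjunction of $v$ from $s$ through the first position from $s$ on where $\alpha$ fails. The value of $v\tU\alpha$ or $v\tW\alpha$ is the conjunction of $v$ from $s$ up to, but excluding, the first position from $s$ on where $\alpha$ holds. If there is no such position, the interval is unbounded and the default is an additional constant operand. The operators $\tM$ and $\tR$ are dual. The binary past operators are mirror images, except that the default is replaced by $x(t-j)$, which immediately precedes $v$ in row $j-1$. For the other operations, and for the leading entries of row $j$, each non-constant value is a single entry of row $j-1$. Constant operands of a non-constant entry are neutral and can be dropped. This proves the claim.

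It now suffices to prove the lemma for one step, with arbitrary bits in the lower row. By duality, assume that the step takes disjunctions. Suppose that the upper row switches between the consecutive windows $J$ and $J'$.

If it switches from $0$ to $1$, the lower row is $0$ on $J$ and has a $1$ in $J'$, necessarily to the right of $J$. Let $u$ be the first $1$ to the right of $J$, and sharpen at $u$. The windows up to $J$ lie before $u$, so their values can only decrease. The windows from $J'$ on contain only zeros before $u$, so their values can only increase.

If it switches from $1$ to $0$, let $u$ be the successor of the last $1$ to the left of $J'$, and sharpen at $u$. The windows from $J'$ on contain nothing before $u$, so their values can only decrease. The windows up to $J$ contain only zeros from $u$ on, so their values can only increase.
\end{proof}

A \emph{threshold} is an input with exactly one switch. Its output has at most one switch, since it can switch in only one direction. Every switch of $z(x)$ is also the switch of the output of the threshold at its origin. Hence $z(x)$ has at most as many switches as $x$.

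Let $\tau$ be a signal with domain $[p,p')\subseteq[t,\infty)$, where $p<p'\le\infty$. We write $\tau^0,\tau^1$ for the two constant signals with this domain. The input $\inp{a}{\tau}{a'}$ equals $a$ before $p$, equals $\tau$ on its domain, and equals $a'$ from $p'$ on.

\begin{definition}[Bodies and images]
A core position is \emph{fixed by $\tau$} if $z(\inp{0}{\tau}{0})$ and $z(\inp{1}{\tau}{1})$ agree there. The \emph{body} of $\tau$ is the set of core positions fixed by each of $\tau,\tau^0,\tau^1$. The \emph{hull} of $\tau$ is the set of all $s$ such that the last core position at or before $s$ exists and is in the body. The \emph{image} of $\tau$ is the restriction of $z(\inp{0}{\tau}{0})$ to the hull.

A switch at $s$ is \emph{internal to $\tau$} if both $s$ and the preceding core position are in the body. The \emph{tests of $\tau$} are the twelve inputs $\inp{a}{\sigma}{a'}$ with $a,a'\in\{0,1\}$ and $\sigma\in\{\tau,\tau^0,\tau^1\}$.
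\end{definition}
By monotonicity, $z(x)$ contains the image of $\tau$ whenever $\tau\subseteq x$. Likewise, $z(x)$ equals $b$ on the body whenever $\tau^b\subseteq x$.

\begin{lemma}
\label{lem:body}
\leavevmode
\begin{enumerate}
\item The body of $\tau$ is an interval of the core, so its hull is an interval.
\item Signals with disjoint domains have disjoint bodies, and hence disjoint hulls.
\item If $x$ is a test of $\tau$, at most four switches of $z(x)$ are not internal to $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a core position $s$ has value $v$ under $\inp{a}{\tau}{a'}$. We begin with two observations.
\begin{itemize}
\item[(L)] If an earlier core position has value $\bar v$, then $s$ has value $v$ under $\inp{\bar v}{\tau}{a'}$.
\item[(R)] If a later core position has value $\bar v$, then $s$ has value $v$ under $\inp{a}{\tau}{\bar v}$.
\end{itemize}
For (L), there is a switch from $\bar v$ to $v$ at or before $s$. Its origin is at least $p$, so the new input sharpens the old one there, and Lemma~\ref{lem:origin} applies. The proof of (R) is symmetric. If both hypotheses hold, we can apply (L) and then (R), because the later position keeps the value $\bar v$ by monotonicity. Then $s$ has value $v$ under $\inp{\bar v}{\tau}{\bar v}$. We conclude:
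\begin{itemize}
\item[(I)] If both an earlier and a later core position have value $\bar v$, then $s$ is fixed by $\tau$.
\end{itemize}

(1) It suffices to show that the positions fixed by any signal $\tau$ form an interval of the core. Let $s_1<s<s_2$ be core positions, where $s_1,s_2$ are fixed with values $v_1,v_2$ and $s$ is not fixed. Then $s$ has value $a$ under $\inp{a}{\tau}{a}$ for both $a$. If $v_1=v_2$, taking $a=\bar v_1$ contradicts (I). If $v_1\ne v_2$, then under $\inp{v_1}{\tau}{v_2}$ the position $s$ has value $v_2$ by (L) and value $v_1$ by (R), a contradiction.

(2) Consider an input that is $0$ on one domain and $1$ on the other.

(3) The tests built from $\tau^0$ and $\tau^1$ have at most two switches, and so do their outputs. For $x=\inp{a}{\tau}{a'}$, divide the core into maximal runs on which $z(x)$ is constant. By (I), all runs except the first and the last, if there is a last, are fixed by $\tau$. A position fixed by $\tau$ with value $b$ is also fixed by $\tau^b$, by monotonicity. Now take a run with value $b$ that has at least two runs on each side. It is fixed by $\tau$ and $\tau^b$. Its two neighbors are fixed by $\tau^{\bar b}$, and so it is too, by the proof of (1). Thus all such runs lie in the body.
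\end{proof}

\subsection{The Scheme of a Chain}
Let $\Sch$ be a scheme with $m$ bits and $T$ tiles, intended for the argument of the chain. The \emph{tests} at time $t$ are the tests of its tiles at time $t$, together with the $2d$ thresholds that switch at a position $u\le t$. They include both constant inputs, and they do not depend on the level $i$.

\begin{definition}[Cuts and cells]
The \emph{cuts} at time $t$ are the position $t$, the first core position if there is one, the switches of $z(x)$ for the $2d$ thresholds $x$, and, for each tile $\tau$ of $\Sch$ and each test $x$ of $\tau$, the switches of $z(x)$ that are not internal to $\tau$. They divide $[t,\infty)$ into \emph{cells}, each beginning with a cut.
\end{definition}

By Lemma~\ref{lem:body}, there are at most $48T+2d+2$ cuts. Every hull of a tile $\tau$ is a union of cells. Indeed, membership in the body is determined by the outputs of the tests of $\tau$. So if exactly one of two consecutive core positions is in the body, one of these outputs switches there, and the switch is not internal.

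Note also that a cell that meets the core begins with a core position. This gives the following observation.

\begin{remark}
\label{rem:cell}
If $z(x)$ has no switch in a cell, except possibly at its first position, then it agrees on this cell with $z(\mathbf b)$, where $b$ is its value at that first position.
\end{remark}

\begin{lemma}
\label{lem:switch}
Let $P$ be a set of tiles of $\Sch$ at time $t$, and let $x$ be an input that contains one of $\tau,\tau^0,\tau^1$ for each $\tau\in P$. Suppose that, for every switch $u>t$ of $x$, the position $u$ or $u-1$ is in the domain of a tile in $P$. Then every switch of $z(x)$ is a cut, or is internal to some $\tau\in P$ with $\tau\subseteq x$.
\end{lemma}
\begin{proof}
Let $z(x)$ switch from $a$ to $\bar a$ at $s$, with origin $u$. If $u\le t$, the threshold at $u$ sharpens $x$, so $s$ is a cut. Otherwise choose $\tau\in P$ whose domain contains $u$ or $u-1$, and let $\sigma$ be the restriction of $x$ to this domain. The test $\inp{a}{\sigma}{\bar a}$ sharpens $x$ at $u$, so its output switches at $s$. Hence $s$ is a cut or is internal to $\tau$. In the latter case $z(x)$ is not constant on the body, so $\sigma=\tau$.
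\end{proof}

Next we relate consecutive times.

\begin{lemma}
\label{lem:step}
If $\tau'$ is a piece of a tile $\tau$ at time $t$, then the body and image of $\tau'$ at time $t+1$ are contained in the body and image of $\tau$ at time $t$. Every cut $s>t$ at time $t$ is a cut at time $t+1$.
\end{lemma}
\begin{proof}
For an input $x$ at time $t$, let $x'$ be the input at time $t+1$ that agrees with $x$ on $[t+1,\infty)$ and whose first $d$ bits record the carries that the past operators pass from $t$ to $t+1$. The outputs of $x$ and $x'$ agree on $[t+1,\infty)$. Hence every core position $s>t$ at time $t$ is a core position at time $t+1$.

Let $s$ be in the body of $\tau'$. Its value is the same for all $x\supseteq\tau$, and it is $b$ for all $x\supseteq\tau^b$. So $s$ is in the core at time $t$, and in the body of $\tau$. The statement about images follows.

Now let $s>t$ be a cut at time $t$. It is in both cores. If it is first in the core at time $t+1$, we are done. Otherwise let $s^-$ be its predecessor there.

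Suppose that $s^-$ is not in the core at time $t$, and has the constant value $v$. Let $x$ be constantly $\bar v$. The output of $x'$ switches at $s$, and Lemma~\ref{lem:switch} at time $t+1$, with $P=\varnothing$, shows that $s$ is a cut.

Suppose instead that $s^-$ is in the core at time $t$. Then it is the predecessor of $s$ in both cores. Let $x$ be a test that makes $s$ a cut at time $t$, so that the output of $x'$ switches at $s$. If $x$ is one of the $2d$ thresholds, use Lemma~\ref{lem:switch} with $P=\varnothing$ again. Otherwise $x$ is a test of a tile $\tau$ to which $s$ is not internal, and we let $P$ be the set of pieces of $\tau$. By the first part, $s$ is not internal to any piece. So it is a cut.
\end{proof}

\begin{definition}[The scheme of a chain]
The names of $\Sch_i$ are the triples $(q,f,b)$, where $q$ is a name of $\Sch$ and $f,b$ are bits. The tiles of $(q,0,b)$ are the restrictions of $z(\mathbf b)$ to the cells. The tiles of $(q,1,b)$ are the non-empty images of the tiles of $q$, together with the restrictions of $z(\mathbf b)$ to the remaining cells.
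\end{definition}

\begin{lemma}
\label{lem:chain}
With suitable maps, $\Sch_i$ is a scheme with $m+2$ bits and $97T+4d+4$ tiles, whose blocks are the cells. The signal $z_i(x)$ has a description in $\Sch_i$ whenever $x$ is a test or $z_0(x)$ has a description in $\Sch$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:body}, the tiles of each name divide $[t,\infty)$ into intervals. There are at most $T$ images, and at most two further tiles per cell.

For the statement about descriptions, apply Lemma~\ref{lem:switch}. Let $P$ be empty if $x$ is one of the $2d$ thresholds, $\{\tau\}$ if $x$ is a test of $\tau$, and the set of tiles used by the description otherwise. A cell in the hull of some $\tau\in P$ with $\tau\subseteq x$ is covered by the image of $\tau$. The other cells are covered by Remark~\ref{rem:cell}.

It remains to give the maps. Let $C$ be a cell at time $t+1$, and consider the tiles of $\Sch$ at time $t+1$ whose hull contains $C$. Their domains intersect pairwise, by Lemma~\ref{lem:body}(2). Since the domains are intervals, some block of $\Sch$ lies in all of them. Let $A$ be the leftmost such block. The map for $C$ is
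\[
 (q,f,b)\mapsto(q',f,b'),\qquad\text{where } q'=\pi_{t,A}(q)
\]
and $b'$ is chosen below. Call the pieces of the tiles of $q$ simply \emph{pieces}. The piece over $A$ is the tile of $q'$ over $A$. By the choice of $A$, a tile whose hull contains $C$ is therefore a piece if and only if it is a tile of $q'$.

\emph{Case 1: $f=1$ and $C$ is in the hull of a piece $\tau'$.} Put $b'=b$. The tile of $(q',1,b)$ over $C$ is the image of $\tau'$. By Lemma~\ref{lem:step} it is contained in a tile of $(q,1,b)$. For every cell in this hull, the chosen block lies in the domain of $\tau'$, so all these cells receive the same name.

\emph{Case 2: otherwise.} Let $b'$ be the value of the signal of $(q,f,b)$ at the first position of $C$. The tile of $(q',f,b')$ over $C$ has domain $C$. By Lemma~\ref{lem:step}, $C$ lies within one tile of $(q,f,b)$. That tile is a restriction of $z(x)$, where either $x=\mathbf b$, or $f=1$ and $x=\inp{0}{\tau}{0}$ for a tile $\tau$ of $q$. Apply Lemma~\ref{lem:switch} to the corresponding input $x'$ at time $t+1$, with $P$ empty or the set of pieces of $\tau$, respectively. No hull of a member of $P$ meets $C$. So Remark~\ref{rem:cell} applies, and the two tiles agree on $C$.

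The case distinction does not depend on $b$, and in both cases $b'$ is non-decreasing in $b$. Hence the map is triangular.
\end{proof}

Each $\Sch_i$ is obtained directly from $\Sch$, so the numbers of bits and tiles do not grow with $i$. The formulae that define these schemes, on the other hand, are built one level at a time.

\begin{lemma}
\label{lem:chaindef}
If $\Sch$ is definable, so are $\Sch_0,\dots,\Sch_d$. Descriptions in $\Sch$ become descriptions in $\Sch_0$ by appending the bits $1,0$ to each name. For each $i\ge1$ there is a future circuit that turns a description of $z_{i-1}(x)$ in $\Sch_{i-1}$ and the entering carry of $\op_i$ into a description of $z_i(x)$ in $\Sch_i$, whenever one exists. The total cost is polynomial in $2^m$, $T$, and $d$.
\end{lemma}
\begin{proof}
Index the tests of tiles by a name, a block, and one of the twelve forms. We show by induction on $i$ that $\Sch_i$ is definable, together with a description of $z_i(x)$ for every test $x$.

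For $i=0$, every position is in the core, every tile is its own image, and the cells are the blocks of $\Sch$. The maps act on $q$ as in $\Sch$ and keep $f$ and $b$. All claims are then immediate.

For $i>0$, apply Lemma~\ref{lem:operator} to $\op_i$, the scheme $\Sch_{i-1}$, and a trivial scheme. This gives an auxiliary scheme $\mathcal U$ with definable descriptions of the signals $z_i(x)$ for all tests $x$, at time $t$ and hence also at time $t+1$. Call these the \emph{test signals}.

The core is first-order definable from two test signals, and the body and hull of a given tile from boundedly many. Every cut is the first position, the first core position, the switch of the output of a threshold, or the $j$th non-internal switch of the output of a test of a tile, where $j\le4$. So we have polynomially many candidates for cuts at times $t$ and $t+1$. Each is defined from boundedly many test signals by one of finitely many fixed first-order formulae. By Lemma~\ref{lem:query}, applied to $\mathcal U$, we can define
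\begin{itemize}
\item which candidates exist, and how any two of them compare;
\item which candidates lie in which hulls;
\item the value of each test signal at each candidate.
\end{itemize}
From these answers and the data of $\Sch$, a polynomial-time computation yields the cells, their grouping into tiles, the values at $t$, the inclusions between times $t+1$ and $t$, and the maps of Lemma~\ref{lem:chain}. Thus $\Sch_i$ is definable.

Every tile of $\Sch_i$ is the restriction of a test signal to an interval delimited by cuts. By Lemma~\ref{lem:query}, a future circuit can decide whether it is contained in a signal described in $\mathcal U$. Choosing for each cell the first name that passes this check converts a description in $\mathcal U$ into one in $\Sch_i$, whenever one exists. Composing this with the circuit of Lemma~\ref{lem:operator} gives the required circuit. By Lemma~\ref{lem:chain}, it applies in particular to the tests.

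The numbers of names and tiles of $\Sch_{i-1}$ and $\mathcal U$ are bounded by a polynomial in $2^m$, $T$, and $d$ that does not depend on $i$. So is the cost of level $i$.
\end{proof}

\subsection{Constructing the Separated Formula}
So far we have looked only at the future of $t$. Reversing time gives \emph{backward schemes}, whose tiles lie in $(-\infty,t]$ and whose data are given by pure-past formulae. All of the above holds for them by symmetry. We now let the two kinds of schemes supply each other's entering carries.

\begin{theorem}
\label{thm:separation}
Every formula of length $n$ and width $\ell$ is equivalent to a separated formula of size $2^{O(\ell)}n^{O(1)}$.
\end{theorem}
\begin{proof}
We may assume that $\ell\ge1$ and that negations occur only on propositions. By Lemma~\ref{lem:transfer} we may work over $\mathbb Z$. Call a node of the syntax tree a \emph{fork} if it has two children, both containing temporal operators. There are $\ell-1$ forks. The other non-propositional nodes form at most $2\ell-1$ non-empty chains, each applied to a fork or to a propositional formula.

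We build schemes from the bottom up, using trivial schemes for propositional formulae, Lemma~\ref{lem:operator} at forks, and Lemmas~\ref{lem:chain} and~\ref{lem:chaindef} along chains. Each scheme has $m\le5\ell$ bits. To bound the number $T$ of tiles, let $\rho=T/2^m$. A trivial scheme has $\rho=1$. At a fork the values of $\rho$ add up, and a chain of length $d$ turns $\rho$ into at most $25\rho+d+1$. By induction, a subformula of length $n'$ that involves $h$ chains has $\rho\le2\cdot25^hn'$. Hence $T\le2^{O(\ell)}n$ throughout. We build backward schemes in the same way.

Next we construct, for each of these nodes $\psi$, separated formulae that give descriptions of the true signal of $\psi$ on $[t,\infty)$ and on $(-\infty,t]$. Either description yields a separated formula for the truth value of $\psi$ at $t$.

For propositional $\psi$ there is nothing to do. Otherwise we apply the circuits of Lemma~\ref{lem:operator} or Lemma~\ref{lem:chaindef} to the descriptions of the arguments. Along a chain, the required descriptions exist by Lemma~\ref{lem:chain}, because the true signals are the outputs $z_i(x)$ of an input whose part $z_0(x)$ has a description. It remains to provide the entering carries. A Boolean connective needs none. If $\psi$ is rooted with a past operator, we first treat $(-\infty,t]$, where the entering carry is the default. This yields the truth value of $\psi$ at $t$, which by Remark~\ref{rem:carry} serves as the entering carry for $[t,\infty)$. Future operators are symmetric.

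In this second phase only Boolean circuits are applied, so all formulae remain separated. Each node costs $2^{O(\ell)}n^{O(1)}$, and the truth value of the root is the formula we want.
\end{proof}

The theorem also applies to the operator ``now'' of~\cite{lms}, whose treatment is proposed as future work in~\cite{lp}. The formula $\tN\psi$ holds at $t$ if $\psi$ holds at the initial position of the suffix that starts at $t$.

\begin{corollary}
Let $\varphi$ be a formula of length $n$ that may contain $\tN$. Suppose that $\varphi$ and every argument of $\tN$ have width at most $\ell$ when their outermost $\tN$-subformulae are read as propositions. Then $\varphi$ is initially equivalent to an \LTL{} formula of size $2^{O(\ell)}n^{O(1)}$. This is polynomial if $\ell=O(\log n)$.
\end{corollary}
\begin{proof}
The truth of an $\tN$-subformula depends only on the suffix, so it can be read as a proposition. By Theorem~\ref{thm:separation} and Remark~\ref{rem:initial}, each of the at most $n$ resulting formulae $\psi$ is initially equivalent to an \LTL{} formula of the stated size. This formula is equivalent to $\tN\psi$. Sizes add under substitution.
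\end{proof}

\section{From Separation to Bounded Alternation}
\label{sec:alternation}
From now on, words are again indexed by $\mathbb N$.

\subsection{Reducing the Depth}
\begin{theorem}
\label{thm:upper}
For every $k\ge1$, every formula of length $n$ and width $\ell$ is equivalent to a formula of depth at most $k$ and size $2^{O(\ell^{1/k})}n^{O(1)}$. The constants do not depend on $k$.
\end{theorem}
\begin{proof}
Let $h=\lfloor\ell^{1/k}\rfloor$. In one \emph{round}, replace every maximal occurrence of a subformula of width between $1$ and $h$ by a fresh proposition. Each innermost temporal operator of the result was the root of a subformula of width greater than $h$, and these subformulae are disjoint. So a round divides the width by at least $h+1$. As $(h+1)^k>\ell$, the formula is propositional after $k$ rounds.

At most $n$ parts have been removed, each of length at most $n$ and width at most $h$. Separate each by Theorem~\ref{thm:separation} and substitute back. Each round contributes at most $1$ to the depth, and the sizes add.
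\end{proof}

\subsection{The Lower Bound}
A formula of small depth gives a communication protocol with few messages. Let Alice hold a non-empty prefix of a word, and Bob the remaining suffix.

\begin{lemma}
\label{lem:protocol}
Let $\theta$ have depth at most $k$ and $e$ distinct temporal subformulae. Alice can learn the value of $\theta$ at position $0$ after $k$ alternating messages, the last sent by Bob, whose lengths are fixed and sum to at most $e$.
\end{lemma}
\begin{proof}
Each temporal subformula passes one carry across the border, from Alice's side if it is a past subformula and from Bob's side otherwise. Its sender can compute this carry from the carries of its subformulae of the opposite direction, and these have strictly smaller depth. In message $j$, the speaker sends all of his or her carries for subformulae of depth at most $j$ that have not been sent yet. After message $k$, Alice has the carries of all future subformulae.
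\end{proof}

Let $V=\{0,1\}^m$ and $N=2^m$. An instance of \emph{pointer chasing} consists of $f_0\in V$ and maps $f_1,\dots,f_k\colon V\to V$. Put $v_0=f_0$ and $v_j=f_j(v_{j-1})$. Bob holds $f_j$ if $k-j$ is even, and Alice holds it otherwise. Alice has to output the first bit of $v_k$. The following lemma is a variant of the deterministic lower bound of Nisan and Wigderson~\cite{nw}. We include a proof because the conventions differ.

\begin{lemma}
\label{lem:pointer}
If a protocol of the form in Lemma~\ref{lem:protocol} solves pointer chasing, then $e+k(m+1)>N/16$.
\end{lemma}
\begin{proof}
Suppose that $D=e+k(m+1)\le N/16$. Message $j$ is sent by the holder of $f_j$. We shrink a set of inputs for each player, initially all inputs, and use the uniform distributions on these sets. After $j$ steps, the first $j$ messages and $v_0,\dots,v_{j-1}$ will be constant, and $v_j$ will have entropy at least $m-1/8$. This holds for $j=0$. Step $j$ will shrink one set by a factor of at most $2^{e_j}$, where $e_j$ is the length of message $j$, and the other by a factor of at most $2N$. So both sets always have density at least $2^{-D}$.

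In step $j$, restrict the speaker's set to the inputs that give the most frequent message. By subadditivity of entropy, fewer than $8D\le N/2$ values $v$ are such that $f_j(v)$ has entropy below $m-1/8$. The pointer $v_{j-1}$ depends only on the other player's input. By Pinsker's inequality its total variation distance from the uniform distribution is less than $1/4$, so fewer than $N/2$ values have probability below $1/(2N)$. Choose a value $v$ of neither kind, and restrict the other player's set to $v_{j-1}=v$.

After step $k$, the first bit of $v_k$ is not constant on Bob's set, whereas Alice's output does not depend on his input in this set. This is a contradiction.
\end{proof}

\begin{theorem}
\label{thm:lower}
For all $k,m\ge1$ there is a formula $\varphi_{k,m}$ of depth $k+1$, length at most $(20m)^k$, and size $O(km)$ such that every initially equivalent formula of depth at most $k$ has more than $2^m/16-k(m+1)$ distinct temporal subformulae.
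\end{theorem}
\begin{proof}
Encode the entry $f_j(v)=v'$ by a letter that contains a marker $r_j$, spells $v$ in the propositions $a_1,\dots,a_m$, and spells $v'$ in $b_1,\dots,b_m$. Encode $f_0$ by a letter that contains $r_0$ and spells $f_0$ in $b_1,\dots,b_m$. Alice's prefix lists her entries. Bob's suffix lists his, followed by $\varnothing^\omega$. Let $\mathsf D_j$ be $\tF$ if Bob holds $f_j$, and $\tO$ otherwise. Define
\begin{align*}
\psi_{0,i}&\coloneqq\mathsf D_0(r_0\land b_i),\\
\psi_{j,i}&\coloneqq\mathsf D_j\Big(r_j\land b_i\land\bigwedge_{h=1}^m\big((a_h\land\psi_{j-1,h})\lor(\neg a_h\land\neg\psi_{j-1,h})\big)\Big).
\end{align*}
By induction on $j$, the formula $\psi_{j,i}$ gives the $i$th bit of $v_j$ at every position on the side of the player who does not hold $f_j$. So $\varphi_{k,m}\coloneqq\psi_{k,1}$ gives the first bit of $v_k$ at position $0$, and Lemmas~\ref{lem:protocol} and~\ref{lem:pointer} apply.

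The length $L_j$ of $\psi_{j,i}$ satisfies $L_0=4$ and $L_j=2mL_{j-1}+8m+4\le5mL_{j-1}$. The large conjunction does not depend on $i$, so each level adds $O(m)$ to the size.
\end{proof}

The formula $\varphi_{1,m}$ has width $2m$, so the exponential dependence on width in Theorem~\ref{thm:separation} is unavoidable. We can now state the main result. Recall that $c_k(n)$ is the least number such that every formula of length at most $n$, over any set of propositions, is equivalent to a formula of depth at most $k$ and size at most $c_k(n)$.

\begin{theorem}
\label{thm:main}
Uniformly in $k\ge1$, we have $\log c_k(n)=\Theta(n^{1/k}+\log n)$ as $n\to\infty$. The same holds for initial equivalence.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. If $n^{1/k}<\log n$, the lower bound is given by a conjunction of $\lfloor n/2\rfloor$ distinct propositions. Otherwise take $\varphi_{k,m}$ with $m=\lfloor n^{1/k}/20\rfloor$. For large $n$ we have $k\le\log n\le20(m+1)$, so the bound of Theorem~\ref{thm:lower} is $2^{\Omega(m)}$.
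\end{proof}

\begin{corollary}
\label{cor:main}
\leavevmode
\begin{enumerate}
\item Translating formulae of length $n$ into initially equivalent formulae with no future operator beneath a past operator has worst-case size $2^{\Theta(\sqrt n)}$.
\item The cost $c_{k(n)}(n)$ is polynomial if and only if $n^{1/k(n)}=O(\log n)$. Thus depth $\lceil\log n/\log\log n\rceil$ can be reached at polynomial cost, while depth $(1-\varepsilon)\log n/\log\log n$ cannot, for any fixed $0<\varepsilon<1$.
\item There are formulae of size $O(n)$ all of whose initially equivalent formulae have length $2^{\Omega(\sqrt n)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two parts follow from Theorem~\ref{thm:main} and Remark~\ref{rem:initial}. For the third, $\varphi_{m,m}$ has size $O(m^2)$. Suppose that it is initially equivalent to a formula of length $L<2^m$. By Theorem~\ref{thm:upper}, that formula has an equivalent of depth at most $m$ and size $L^{O(1)}$. Theorem~\ref{thm:lower} then gives $L=2^{\Omega(m)}$.
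\end{proof}

Measuring the input by its length is essential for our upper bounds. For fixed $k$, the formula $\varphi_{k,m}$ has size $O(m)$ and needs size $2^{\Omega(m)}$ in depth $k$.

\subsection{A Fixed Set of Propositions}
Over a fixed set of propositions, a formula of large width must repeat its short subformulae. These need to be paid for only once.

\begin{lemma}
\label{lem:shared}
Let $\theta$ be a separated formula of size $S$, and let $\beta_1,\dots,\beta_p$ have $e$ distinct subformulae altogether. The result of substituting the $\beta_j$ for propositions of $\theta$ is equivalent to a separated formula of size $2^{O(e)}S$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:transfer} we work over $\mathbb Z$. Consider a formula with at most $e$ past subformulae, listed so that each comes after its own subformulae. For a subformula $\chi$ and $q\in\{0,1\}^e$, let $\chi^q(t)$ be the value at $t$ when $\chi$ is evaluated on $[t,\infty)$ with the entering carries $q$ for the past subformulae. This is the rewriting under a set of past formulae from~\cite{alp,lp}.

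By induction on $\chi$, these values are definable at cost $2^{O(e)}$ per subformula. Boolean connectives and past operators are immediate. If $\chi$ is a future subformula, the carries that its past subformulae pass from $t$ to $t+1$ give a definable triangular map $\pi_t$, which leaves the other bits unchanged. For $\chi=\tX\psi$ we have $\chi^q(t)=\psi^{\pi_t(q)}(t+1)$. For a binary operator we use Lemma~\ref{lem:tracking}, letting $\out_t(q)$ be the constant by which position $t$ acts, if any. The result $?$ stands for the default.

By Remark~\ref{rem:carry}, the truth value of $\chi$ at $t$ is $\chi^q(t)$, where $q$ lists the truth values at $t$ of its past subformulae. So separated formulae for the past subformulae of $\chi$ yield one for $\chi$. This fact and its mirror image separate all subformulae of the $\beta_j$, by induction. After the substitution, the pure-future parts of $\theta$ have no past subformulae except those of the $\beta_j$, so the same fact separates them. The pure-past parts are symmetric.
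\end{proof}

\begin{theorem}
\label{thm:fixed}
Fix $k\ge1$ and a finite set of at least two propositions. Translating formulae of length $n$ over this set into equivalent, or initially equivalent, formulae of depth at most $k$ has worst-case size $2^{\Theta((n/\log n)^{1/k})}$.
\end{theorem}
\begin{proof}
There are $2^{O(\lambda)}$ formulae of length at most $\lambda$. Choose $\lambda=\Theta(\log n)$ so that there are at most $n^{1/(2k)}$, and call them \emph{short}. Replace the maximal short subformulae by propositions. The remaining innermost temporal operators were the roots of disjoint subformulae longer than $\lambda$, so the width is at most $n/\lambda$.

Now proceed as in Theorem~\ref{thm:upper}. Before substituting the separated parts into each other, restore the short formulae in each part by Lemma~\ref{lem:shared}. In the final propositional formula, replace each short formula by a separated equivalent, obtained from the same lemma. The additional factor $2^{O(n^{1/(2k)})}$ is absorbed by the stated bound.

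For the lower bound, two propositions provide four letters $\#,\$,0,1$. Give the propositions of $\varphi_{k,m}$ binary codes of a common length $O(\log(m+k))$. Encode a letter by $\#$ followed by $\$$ and the code of $p$ for each proposition $p$ in the letter. In $\varphi_{k,m}$, replace the proposition with code $c_1c_2\cdots$ by
\[
 \#\land\tX\big(\neg\#\tU(\$\land\tX(c_1\land\tX(c_2\land\cdots)))\big).
\]
The argument of each $\mathsf D_j$ can now hold only at a $\#$, so the proof of the lower bound in Theorem~\ref{thm:lower} applies to the encoded words. The length is $O((20m)^k\log(m+k))$, which allows $m=\Theta((n/\log n)^{1/k})$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have determined, up to a constant factor in the exponent, the size needed to express a \pLTL{} formula of given length with a given amount of alternation between past and future. Every additional alternation can make a formula exponentially smaller. This supports translations such as those of~\cite{alp,lp}, which handle arbitrary alternation directly. Yet a formula of length $n$ never needs depth beyond about $\log n/\log\log n$ if polynomial growth in size is allowed, and a formula of logarithmic width needs no alternation at all.

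Two questions remain. Our outputs share subformulae, and we do not know whether the upper bounds also hold when the output is measured by its length. Furthermore, we have not tried to optimize the polynomial in Theorem~\ref{thm:separation}, whose degree is large. A more economical construction would show whether separating specifications of small width is a useful preprocessing step for tools that accept only future operators.

\end{document}
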